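\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of almost fixed-time ISS for nilpotent systems with unknown constant delays and small uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Fridman and Wang showed that an act-and-wait feedback stabilizes a controllable linear system with a nilpotent matrix in fixed time, even if the state is measured with an unknown constant delay for which only a bound is available. Their main theorem gives almost fixed-time input-to-state stability (ISS) under additive disturbances, provided that an input matrix error and a sector-bounded nonlinearity satisfy a smallness condition. In this paper, we give a short self-contained proof of that theorem with the same controller and constants. One formula describes a whole cycle of the controller, and grouping the cycles into blocks reduces the stability analysis to a scalar geometric recursion. The trajectory-based lemma behind the original proof is not needed, and the guaranteed decay rate improves. Under corresponding smallness conditions, the argument also covers the discrete-time counterpart and single integrators with bounded fast-varying measurement delays.
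\end{abstract}

\section{Introduction}

Measurements often reach a controller late, and the design of feedback that tolerates long delays is a classical subject \cite{Fridman14}. Predictors compensate for delays of any length, but in their basic form they use the value of the delay \cite{Artstein82,Krstic09}. Act-and-wait control takes another route: the feedback is switched off periodically, for long enough that the closed loop has a finite-dimensional period map \cite{Insperger06}.

Fixed-time control asks for convergence within a time that does not depend on the initial state \cite{Polyakov12}. For a known input delay, it was achieved in \cite{Zhou22} by a smooth periodic feedback with an artificial delay. Zhang, Fridman and Wang \cite{ZFW26} made the wait twice as long as the action and showed that, for a nilpotent system matrix, a bound on a constant delay is enough. This exact convergence result was later carried over to static output feedback \cite{ZF26a,ZF26b}.

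Under model uncertainty, exact convergence gives way to input-to-state stability (ISS) with a decay rate that grows without bound as the uncertainty vanishes. Such almost fixed-time ISS estimates were obtained for sampled controls in \cite{MM25,MM24}. The main result of \cite{ZFW26}, Theorem~2 there, is an estimate of this kind, and we know of no proof other than the original one. That proof solves the closed loop separately on wait and act intervals, propagates bounds from the initial time, and estimates the state on each type of interval. It then restarts these estimates on a sliding window and applies the trajectory-based lemma of \cite{MM15} to a shifted solution.

In this paper, we prove the theorem directly in the setting of \cite{ZFW26}: a controllable pair with a matrix of nilpotency index $q$, a constant measurement delay with a known bound, and uncertainties small enough that an explicit number $\rho$ is below one. Two observations shorten the argument. First, the controller only reads states that it has not yet influenced in the current cycle. One formula in terms of the uncontrolled motion therefore covers the whole cycle, and no separate wait and act estimates have to be propagated. Second, it suffices to look back to the start of the cycle $q$ cycles earlier. Unlike a sliding window, this look-back respects the division of time into blocks of $q$ cycles, so a first-order scalar recursion replaces the lemma of \cite{MM15}. As a by-product, the guaranteed rate is multiplied by $(q+1)/q$, and the factor $(1-\rho)^{-2}$ in the disturbance gain becomes $(1-\rho)^{-1}$.

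The controller, the constants and the use of a nilpotent period map are due to \cite{ZFW26}. Taking suprema over tails of a trajectory is a standard small-gain device \cite{JTP94}, used recently for discrete-time fixed-time ISS in \cite{RP26}, and contraction over several steps is the idea behind finite-step Lyapunov functions \cite{GW16}. No result from these works is used in the proofs.

\textbf{Notation} The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $|x|_{I}=\sup_{t\in I}|x(t)|$. The set $\{a,\ldots,b\}$ of integers is $\mathbb{I}_{[a,b]}$, and $\lfloor\cdot\rfloor$ is the floor function. An integral or a sum is zero if its upper limit is below its lower limit. Given $h>0$, we put $t_l=3lh$ and call $[t_l,t_{l+1}]$ the $l$th cycle, $l=0,1,\ldots$

\section{Continuous-Time Fixed-Time Control}

We begin with the weight that enters the controller and with the stability notions.

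\begin{definition}\cite{Zhou22,ZFW26}
A weight is a $3h$-periodic $C^1$ function $S$ that is nonnegative and not identically zero on $[2h,3h]$, and that vanishes together with its derivative at $2h$ and $3h$.
\end{definition}

\begin{definition}\cite{MM25,MM24}\label{def:iss}
A system with disturbance $w$ is fixed-time ISS if its solutions are unique and obey $|x(t)|\le\varphi(|w|_{[t-T_2,t]})$ for $t\ge T_1$, where $\varphi\in\mathcal K$ and $T_1\ge T_2\ge0$ do not depend on the initial data or on $w$. An exponential ISS estimate is almost fixed-time if it applies from a time independent of the initial data and its decay rate tends to infinity as the uncertainty bounds tend to zero.
\end{definition}

\subsection{Constant Unknown Delay: The Nominal System}

Let the plant be
\begin{equation}
\dot x(t)=Ax(t)+B_0u(t),\qquad y(t)=x(t-\tau_0),\label{nom}
\end{equation}
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The constant $\tau_0\in[0,\tau_M]$ is unknown, whereas $\tau_M>0$ is known.

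\begin{assumption}\label{as1}
The matrix $A$ has nilpotency index $q$, so that $A^q=0$, and the pair $(A,B_0)$ is controllable.
\end{assumption}

Fix $h\ge\tau_M$ and a weight $S$. The Gramian
\[
W_{\mathrm c}=\int_{2h}^{3h}S(r)\e^{-Ar}B_0B_0^{\T}\e^{-A^{\T}r}\dd r
\]
is invertible. Indeed, if $z^{\T}W_{\mathrm c}z=0$, then the polynomial $z^{\T}\e^{-Ar}B_0$ vanishes on an interval. Hence $z^{\T}A^jB_0=0$ for all $j\ge0$, and $z=0$. The controller of \cite{ZFW26} is
\begin{equation}
u(t)=-G(t)y(t-h),\label{ctrl}
\end{equation}
where $G$ is $3h$-periodic, vanishes on $[0,2h]$, and equals
\[
G(r)=S(r)B_0^{\T}\e^{-A^{\T}r}W_{\mathrm c}^{-1}\e^{-A(r-h)},\quad r\in[2h,3h].
\]
Thus $G$ is the product denoted by $KSg$ in \cite{ZFW26}. The design has two properties:
\begin{gather}
r-h-\tau_0\in[0,2h]\quad\text{for }r\in[2h,3h],\label{P1}\\
\int_{2h}^{3h}\e^{-Ar}B_0G(r)\e^{A(r-h)}\dd r=I_n.\label{P2}
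\end{gather}
By (\ref{P1}), the controller reads the state only on the wait interval $[t_l,t_l+2h]$ of the current cycle. In particular, values of $x$ before $t=0$ play no role.

\begin{theorem}\label{th1}
Let Assumption~\ref{as1} hold and $h\ge\tau_M$. Then the closed loop (\ref{nom}), (\ref{ctrl}) is Lyapunov stable, and both $x$ and $u$ vanish on $[3qh,\infty)$.
\end{theorem}

\begin{proof}
On the $l$th wait interval, $x$ coincides with $p_l(t)=\e^{A(t-t_l)}x(t_l)$, a polynomial of degree less than $q$. By (\ref{P1}),
\[
u(t_l+r)=-G(r)\e^{A(r-h)}p_l(t_l-\tau_0),\quad r\in[0,3h].
\]
Variation of constants and (\ref{P2}) give
\begin{equation}
x(t_{l+1})=p_l(t_{l+1})-p_l(t_{l+1}-\tau_0).\label{step}
\end{equation}
Two solutions of $\dot p=Ap$ that agree at one point are equal, so
\begin{equation}
p_{l+1}(t)=p_l(t)-p_l(t-\tau_0).\label{diff}
\end{equation}
A finite difference lowers the degree of a polynomial and annihilates constants. Hence $p_l=0$ for $l\ge q$, and $x=u=0$ on all these cycles. On $[0,3qh]$, the solution is a continuous matrix function times $x(0)$, which gives stability.
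\end{proof}

\begin{remark}
In matrix form, (\ref{step}) reads $x(t_{l+1})=F_0x(t_l)$. Since $x(t_q)=0$ for every $x(0)$, we have
\begin{equation}
F_0=\e^{3Ah}(I_n-\e^{-A\tau_0}),\qquad F_0^q=0.\label{F0}
\end{equation}
\end{remark}

\subsection{Constant Unknown Delay: The Perturbed System}

We now turn to
\begin{equation}
\left\{\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t)+f(t,x(t))+w_1(t),\\
y(t)&=x(t-\tau_0)+w_2(t).
\end{aligned}\right.\label{pert}
\end{equation}
Here $B=B_0+\Delta B$ with a constant error $|\Delta B|\le\varepsilon$. The function $f$ is continuous in $t$, locally Lipschitz in $x$, and satisfies $|f(t,x)|\le f_0|x|$. The disturbances are piecewise continuous and locally bounded, and we abbreviate
\[
\|w\|_I=|w_1|_I+|w_2|_I.
\]
Since $f$ grows at most linearly, the method of steps gives a unique solution of (\ref{pert}), (\ref{ctrl}) on $[0,\infty)$.

For $s\in[0,3h]$, let
\begin{equation}
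\Phi(s)=\e^{As}-\int_{2h}^{s}\e^{A(s-r)}BG(r)\e^{A(r-h-\tau_0)}\dd r,\label{Phi}
\end{equation}
and put $F=\Phi(3h)$. Write $\Phi_0$ for $\Phi$ with $B=B_0$; then $\Phi_0(3h)=F_0$ by (\ref{P2}). With
\[
E=\e^{3|A|h},\quad J=\int_0^{3h}\!\e^{|A|r}\dd r,\quad \kappa(s)=\int_0^s\!|\e^{Ar}|\dd r,
\]
the constants of \cite{ZFW26} are
\begin{align*}
\eta&=\max_{s\in[2h,3h]}\big\{E+E|\e^{-As}\Phi_0(s)|+|\Phi(s)-\Phi_0(s)|\big\},\\
\alpha_1&=J+\int_{2h}^{3h}|\e^{-Ar}BG(r)|\,\kappa(r-h-\tau_0)\dd r,\\
\alpha_2&=\int_{2h}^{3h}|\e^{-Ar}BG(r)|\dd r,
\end{align*}
and, with $\gamma=E\big(1+\eta\sum_{i\ge0}|F^i|\big)$,
\begin{equation}
\begin{aligned}
\rho&=\eta|F^q|+(\gamma\alpha_1+EJ)f_0,\\
\delta&=\gamma(\alpha_1+\alpha_2)+EJ.
\end{aligned}\label{rho}
\end{equation}
In the notation of \cite{ZFW26}, $\e^{-As}\Phi_0$ is $\mathit{\Delta}$, $\Phi-\Phi_0$ is $\mathit{\Theta}$, and $\rho$ is $\rho(q)$. The series in $\gamma$ converges if $|F^q|<1$, because then
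\begin{equation}
\sum_{i\ge0}|F^i|\le\frac{1}{1-|F^q|}\sum_{i=0}^{q-1}|F^i|.\label{series}
\end{equation}

\begin{assumption}\label{as2}
For the actual values of $\tau_0$ and $\Delta B$, we have $|F^q|<1$ and $\rho<1$.
\end{assumption}

\begin{remark}
Assumption~2 of \cite{ZFW26} requires $\rho<1$ for all admissible $\tau_0$ and $\Delta B$, and also with $F^q$ replaced by any higher power. Since $\eta\ge1$, it implies Assumption~\ref{as2}.
\end{remark}

The next theorem contains \cite[Theorem~2]{ZFW26}, whose estimate is (\ref{old}).

\begin{theorem}\label{th2}
Let Assumption~\ref{as1} hold and $h\ge\tau_M$. The closed loop (\ref{pert}), (\ref{ctrl}) has the following properties.

(i) Under Assumption~\ref{as2}, for all $t\ge3qh$,
\begin{equation}
|x(t)|\le\rho^{\lfloor t/(3qh)\rfloor}|x|_{[0,3qh]}+\frac{\delta\|w\|_{[0,t]}}{1-\rho}.\label{new}
\end{equation}
Consequently, for all $t\ge3(q+1)h$,
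\begin{equation}
|x(t)|\le\rho^{\frac{t-3(q+1)h}{3(q+1)h}}|x|_{[0,3(q+1)h]}+\frac{\delta\|w\|_{[0,t]}}{(1-\rho)^2}.\label{old}
\end{equation}

(ii) There are $C,\varepsilon_0>0$, depending only on $A$, $B_0$, $h$ and $S$, such that $\varepsilon\le\varepsilon_0$ implies $|F^q|\le1/2$, $\delta\le C$ and $\rho\le C(\varepsilon+f_0)$. Thus Assumption~\ref{as2} holds for all small $\varepsilon$ and $f_0$, and (\ref{new}), (\ref{old}) are almost fixed-time ISS estimates.

(iii) If $\Delta B=0$ and $f_0=0$, then $\rho=0$ and the closed loop is fixed-time ISS, with
\[
|x(t)|\le\delta\|w\|_{[t-3(q+1)h,\,t]},\qquad t\ge3(q+1)h.
\]
\end{theorem}

Appendix A1 contains the proof.

\begin{remark}
The proof of (i) uses only the terms $i<q$ of the series in $\gamma$, and it does not use the summands $EJ$ in (\ref{rho}). Part (i) therefore also holds with the smaller constants obtained by dropping the unused terms. For computations, note that $|F-F_0|\le c\varepsilon$ with $c=E\int_{2h}^{3h}|G(r)|\dd r$. Expanding $(F_0+(F-F_0))^q$ and using (\ref{F0}) gives the explicit bound $|F^q|\le(|F_0|+c\varepsilon)^q-|F_0|^q$.
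\end{remark}

\subsection{Single Integrator with a Fast-Varying Delay}

When $A=0$, the delay need not be constant. The following statement corresponds to \cite[Proposition~1]{ZFW26}.

\begin{proposition}\label{pr1}
In (\ref{pert}), let $n=m=1$, $A=0$, $B_0\ne0$, and replace $\tau_0$ by an unknown piecewise continuous delay $\tau(t)\in[0,\tau_M]$. If $h\ge\tau_M$, then Theorem~\ref{th2} holds with $q=1$ and with all constants, including those in Assumption~\ref{as2}, evaluated at $\tau_0=0$.
\end{proposition}

\begin{proof}
In Step~1 of Appendix A1, replace $\tau_0$ by $\tau(t_l+r-h)$. Property (\ref{P1}) persists, and (\ref{Phi}) does not depend on the delay when $A=0$. As $\kappa$ is increasing, (\ref{one}) holds with $\alpha_1$ taken at $\tau_0=0$. The other steps are unchanged.
\end{proof}

\section{Discrete-Time Fixed-Time Control}

In this section, time and all intervals are restricted to the integers, also in Definition~\ref{def:iss}.

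\subsection{State Measurements with a Constant Unknown Delay}

The plant is
\begin{equation}
\left\{\begin{aligned}
x(k+1)&=A_{\dd}x(k)+B_{\dd}u(k)+f_{\dd}(k,x(k))+w_1(k),\\
y(k)&=x(k-d_0)+w_2(k),
\end{aligned}\right.\label{disc}
\end{equation}
with an unknown $d_0\in\mathbb I_{[0,D_M]}$, $B_{\dd}=B_{\dd0}+\Delta B_{\dd}$, $|\Delta B_{\dd}|\le\varepsilon_{\dd}$ and $|f_{\dd}(k,x)|\le f_{\dd0}|x|$.

\begin{assumption}\label{as3}
The matrix $A_{\dd}-I_n$ has nilpotency index $q_{\dd}$, and the pair $(A_{\dd},B_{\dd0})$ is controllable.
\end{assumption}

Take an integer $h\ge\max\{D_M,n\}$. By the Kalman rank condition, $W_{\dd}=\sum_{i=0}^{h-1}A_{\dd}^iB_{\dd0}B_{\dd0}^{\T}(A_{\dd}^i)^{\T}$ is invertible. Following \cite{ZFW26}, we use
\begin{equation}
u(k)=-G_{\dd}(k)y(k-h),\label{dctrl}
\end{equation}
where $G_{\dd}$ is $3h$-periodic, vanishes on $\mathbb I_{[0,2h-1]}$, and equals
\[
G_{\dd}(r)=B_{\dd0}^{\T}(A_{\dd}^{3h-1-r})^{\T}W_{\dd}^{-1}A_{\dd}^{5h-r},\quad r\in\mathbb I_{[2h,3h-1]}.
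\]
Put $H(s,r)=A_{\dd}^{s-1-r}B_{\dd}G_{\dd}(r)$, $\kappa_{\dd}(s)=\sum_{i=0}^{s-1}|A_{\dd}^i|$ and
\[
\Phi_{\dd}(s)=A_{\dd}^s-\sum_{r=2h}^{s-1}H(s,r)A_{\dd}^{r-h-d_0},\quad F_{\dd}=\Phi_{\dd}(3h).
\]
Write $\Phi_{\dd0}$ for $\Phi_{\dd}$ with $B_{\dd}=B_{\dd0}$. With maxima over $s\in\mathbb I_{[1,3h]}$, the discrete-time constants of \cite{ZFW26} are
\begin{align*}
\eta_{\dd}&=\max_s\big\{|\Phi_{\dd0}(s)|+|\Phi_{\dd}(s)-\Phi_{\dd0}(s)|\big\},\\
\alpha_{\dd1}&=\max_s\Big\{\kappa_{\dd}(s)+\sum_{r=2h}^{s-1}|H(s,r)|\kappa_{\dd}(r-h-d_0)\Big\},\\
\alpha_{\dd2}&=\max_s\sum_{r=2h}^{s-1}|H(s,r)|,
\end{align*}
and, with $\gamma_{\dd}=1+\eta_{\dd}\sum_{i\ge0}|F_{\dd}^i|$,
\begin{align*}
\rho_{\dd}&=\eta_{\dd}|F_{\dd}^{q_{\dd}}|+\big(\gamma_{\dd}\alpha_{\dd1}+\kappa_{\dd}(3h)\big)f_{\dd0},\\
\delta_{\dd}&=\gamma_{\dd}(\alpha_{\dd1}+\alpha_{\dd2})+\kappa_{\dd}(3h).
\end{align*}

\begin{assumption}\label{as4}
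For the actual values of $d_0$ and $\Delta B_{\dd}$, we have $|F_{\dd}^{q_{\dd}}|<1$ and $\rho_{\dd}<1$.
\end{assumption}

The next result contains \cite[Theorem~3]{ZFW26}.

\begin{theorem}\label{th3}
Let Assumption~\ref{as3} hold and $h\ge\max\{D_M,n\}$. Then (i)--(iii) of Theorem~\ref{th2} hold for the closed loop (\ref{disc}), (\ref{dctrl}), with Assumption~\ref{as4} in place of Assumption~\ref{as2} and with the subscript $\dd$ on $q,\rho,\delta,F,\varepsilon,f_0,\Delta B$. The constants in (ii) depend only on $A_{\dd}$, $B_{\dd0}$ and $h$.
\end{theorem}

Appendix A2 contains the proof.

\subsection{Single Integrator with a Fast-Varying Delay}

\begin{proposition}\label{pr2}
In (\ref{disc}), let $n=m=1$, $A_{\dd}=1$, $B_{\dd0}\ne0$, and replace $d_0$ by an unknown sequence $d(k)\in\mathbb I_{[0,D_M]}$. If $h\ge\max\{D_M,1\}$, then Theorem~\ref{th3} holds with $q_{\dd}=1$ and with all constants, including those in Assumption~\ref{as4}, evaluated at $d_0=0$.
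\end{proposition}

\begin{proof}
Replace $d_0$ by $d(t_l+r-h)$ in (\ref{dcycle}). The function $\Phi_{\dd}$ does not depend on the delay and $\kappa_{\dd}$ is increasing, so Appendix A2 applies with $\alpha_{\dd1}$ taken at $d_0=0$.
\end{proof}

\section{Analytical Examples}

\subsection{Example 1: Triple Integrator}

Let (\ref{nom}) be a chain of three integrators with $x(0)=[a_0,a_1,a_2]^{\T}$. By (\ref{diff}), the first components of $p_0$, $p_1$ and $p_2$ are
\[
a_0+a_1t+\tfrac12a_2t^2,\qquad a_1\tau_0+a_2\big(\tau_0t-\tfrac12\tau_0^2\big),\qquad a_2\tau_0^2.
\]
All three cycles are therefore needed when $a_2\tau_0\ne0$. One cycle suffices when $a_1=a_2=0$, as was observed in \cite[Example~3]{ZFW26}.

\subsection{Example 2: Single Integrator with a Gain Error}

In (\ref{pert}), take $A=0$, $B_0=1$, $B=1+\varepsilon$ with $0<\varepsilon<1/2$, and $f_0=0$, $w_1=w_2=0$. Then $F=-\varepsilon$, $\eta=2$ and $\rho=2\varepsilon$. Since $|x(t_l)|=\varepsilon^l|x(0)|$, the true decay rate is $\ln(1/\varepsilon)/(3h)$. Estimate (\ref{new}) guarantees the rate $\ln(1/(2\varepsilon))/(3h)$, and the ratio of the two tends to one as $\varepsilon\to0$. Estimate (\ref{old}) guarantees half as much as (\ref{new}).

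\section{Conclusion}

The almost fixed-time ISS theorem of \cite{ZFW26} follows from one formula for a cycle and a scalar recursion over blocks of $q$ cycles. The proof keeps the original constants, improves the guaranteed rate, and serves in continuous and in discrete time. It still requires nilpotency and a smallness condition on the uncertainties, and it covers unknown fast-varying delays only for single integrators.

\section*{Appendix}

\subsection*{A1: Proof of Theorem \ref{th2}}

\emph{Step 1: One cycle.} Put $v(t)=f(t,x(t))+w_1(t)$. For $s\in[0,3h]$, the motion from $x(t_l)$ driven by $v$ alone is
\[
\xi(s)=\e^{As}x(t_l)+\zeta(s),\quad \zeta(s)=\int_0^s\e^{A(s-r)}v(t_l+r)\dd r.
\]
It equals $x(t_l+s)$ for $s\le2h$, so by (\ref{P1}) the controller reads $\xi$. Variation of constants gives, on the whole cycle,
\begin{multline}
x(t_l+s)=\xi(s)-\int_{2h}^{s}\e^{A(s-r)}BG(r)\\
\times\big[\xi(r-h-\tau_0)+w_2(t_l+r-h)\big]\dd r.\label{cycle}
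\end{multline}
By (\ref{Phi}), the term $\e^{As}x(t_l)$ of $\xi$ contributes $\Phi(s)x(t_l)$. Thus $x(t_l+s)=\Phi(s)x(t_l)+R_l(s)$, where $R_l(s)$ is the right side of (\ref{cycle}) with $\zeta$ in place of $\xi$. Since $|\e^{As}|\le E$, $|\zeta(s)|\le\kappa(s)|v|_{[t_l,t_l+s]}$ and $\kappa(s)\le EJ$, the definitions of the constants give $|\Phi(s)|\le\eta$ and
\begin{equation}
|R_l(s)|\le E\big(\alpha_1|v|_{[t_l,t_l+s]}+\alpha_2|w_2|_{[t_l,t_l+s]}\big).\label{one}
\end{equation}

\emph{Step 2: Looking back $q$ cycles.} Let $\theta=t_l+s$ with $l\ge q$ and $0\le s<3h$. Applying $x(t_{j+1})=Fx(t_j)+R_j(3h)$ for $j=l-q,\ldots,l-1$, we get
\[
x(\theta)=\Phi(s)\Big[F^qx(t_{l-q})+\sum_{i=0}^{q-1}F^iR_{l-1-i}(3h)\Big]+R_l(s).
\]
On $I=[t_{l-q},\theta]$ we have $|v|_I\le f_0|x|_I+|w_1|_I$. Hence (\ref{one}) and (\ref{rho}) yield
\begin{align}
|x(\theta)|&\le\eta|F^q||x|_I+\gamma\big(\alpha_1|v|_I+\alpha_2|w_2|_I\big)\nonumber\\
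&\le\rho|x|_I+\delta\|w\|_I.\label{back}
\end{align}
If $\Delta B=0$ and $f_0=0$, then $F^q=F_0^q=0$ by (\ref{F0}), so $\rho=0$. As $I$ is shorter than $3(q+1)h$, this proves (iii).

\emph{Step 3: The scalar recursion.} Put $T=3qh$, fix $t\ge T$, and let
\[
N=\lfloor t/T\rfloor,\qquad D=\frac{\delta\|w\|_{[0,t]}}{1-\rho},\qquad m_j=|x|_{[jT,t]}.
\]
If $\theta\in[jT,t]$ with $j\ge1$, then $l\ge jq$, and so $I\subset[(j-1)T,t]$. Taking the supremum over $\theta$ in (\ref{back}) gives
\[
m_j-D\le\rho\,(m_{j-1}-D),\qquad j=1,\ldots,N.
\]
If $m_0\le D$, then (\ref{new}) is immediate. Otherwise $m_1<m_0$, which forces $m_0=|x|_{[0,T]}$, and
\[
|x(t)|\le m_N\le D+\rho^N|x|_{[0,T]}.
\]
This is (\ref{new}). It implies (\ref{old}) because $0\le\rho<1$ and $N\ge t/(3(q+1)h)-1$.

\emph{Step 4: Vanishing uncertainty.} The quantities $\eta$, $\alpha_1$, $\alpha_2$ and $|F|$ are bounded on the compact set $\tau_0\in[0,h]$, $|\Delta B|\le1$. Moreover, $F$ is affine in $\Delta B$. So $F^q$ is a polynomial in the entries of $\Delta B$, with coefficients bounded in $\tau_0$ and constant term $F_0^q=0$. Hence there is $C_1>0$ with $|F^q|\le C_1\varepsilon$ for $\varepsilon\le1$. For $\varepsilon\le\varepsilon_0=\min\{1,1/(2C_1)\}$, (\ref{series}) bounds $\gamma$ uniformly, and (ii) follows from (\ref{rho}).\hfill$\blacksquare$

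\subsection*{A2: Proof of Theorem \ref{th3}}

Put $v(k)=f_{\dd}(k,x(k))+w_1(k)$ and, for $s\in\mathbb I_{[0,3h]}$,
\[
\xi(s)=A_{\dd}^sx(t_l)+\zeta(s),\quad\zeta(s)=\sum_{r=0}^{s-1}A_{\dd}^{s-1-r}v(t_l+r).
\]
Again $x(t_l+s)=\xi(s)$ for $s\le2h$, and $0\le r-h-d_0\le2h$ for $r\in\mathbb I_{[2h,3h-1]}$. Therefore
\begin{multline}
x(t_l+s)=\xi(s)-\sum_{r=2h}^{s-1}H(s,r)\\
\times\big[\xi(r-h-d_0)+w_2(t_l+r-h)\big].\label{dcycle}
\end{multline}
Since $|\zeta(s)|\le\kappa_{\dd}(s)|v|_{[t_l,t_l+s]}$, the remainder $R_l(s)=x(t_l+s)-\Phi_{\dd}(s)x(t_l)$ satisfies (\ref{one}) with $1,\alpha_{\dd1},\alpha_{\dd2}$ in place of $E,\alpha_1,\alpha_2$. Also $|\Phi_{\dd}(s)|\le\eta_{\dd}$. This includes $s=0$, because $A_{\dd}$ has the eigenvalue $1$ and so $\eta_{\dd}\ge|A_{\dd}|\ge1$.

Finally, the definition of $W_{\dd}$ gives
\[
\Phi_{\dd0}(3h)=A_{\dd}^{3h}\big(I_n-A_{\dd}^{h-d_0}\big).
\]
This is $A_{\dd}-I_n$ times a polynomial in $A_{\dd}$, so its $q_{\dd}$th power vanishes. Steps 2--4 of Appendix A1 now apply word for word, with $d_0\in\mathbb I_{[0,h]}$ in place of $\tau_0\in[0,h]$.\hfill$\blacksquare$

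\begin{thebibliography}{99}

\bibitem{Fridman14} E. Fridman, \emph{Introduction to Time-Delay Systems: Analysis and Control}. Birkh\"auser, 2014.

\bibitem{Artstein82} Z. Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol. 27, no. 4, pp. 869--879, 1982.

\bibitem{Krstic09} M. Krstic, \emph{Delay Compensation for Nonlinear, Adaptive, and PDE Systems}. Birkh\"auser, 2009.

\bibitem{Insperger06} T. Insperger, ``Act-and-wait concept for continuous-time control systems with feedback delay,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 14, no. 5, pp. 974--977, 2006.

\bibitem{Polyakov12} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, pp. 2106--2110, 2012.

\bibitem{Zhou22} B. Zhou, W. Michiels, and J. Chen, ``Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 2, pp. 557--573, 2022.

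\bibitem{ZFW26} K.-K. Zhang, E. Fridman, and P. Wang, ``Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays,'' arXiv:2607.24595, 2026.

\bibitem{ZF26a} K.-K. Zhang and E. Fridman, ``Using artificial delays for prescribed/fixed-time static output feedback control of linear systems,'' arXiv:2610.33878, 2026.

\bibitem{ZF26b} K.-K. Zhang and E. Fridman, ``Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems,'' arXiv:2610.38417, 2026.

\bibitem{MM25} F. Mazenc and M. Malisoff, ``Fixed-time stabilization of uncertain continuous-time systems with sampled control,'' \emph{IEEE Trans. Autom. Control}, 2025, doi: 10.1109/TAC.2025.3601020.

\bibitem{MM24} F. Mazenc and M. Malisoff, ``Fixed-time input-to-state stabilization of discrete-time systems,'' \emph{IEEE Control Syst. Lett.}, 2024, doi: 10.1109/LCSYS.2024.3499752.

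\bibitem{MM15} F. Mazenc and M. Malisoff, ``Trajectory based approach for the stability analysis of nonlinear systems with time delays,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 6, pp. 1716--1721, 2015.

\bibitem{JTP94} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Syst.}, vol. 7, pp. 95--120, 1994.

\bibitem{RP26} S. Rubaiyat and J. I. Poveda, ``Fixed-time ISS for interconnected discrete-time systems, Part II: Finite-horizon Lyapunov functions,'' arXiv:2610.00660, 2026.

\bibitem{GW16} R. Geiselhart and F. R. Wirth, ``Relaxed ISS small-gain theorems for discrete-time systems,'' arXiv:1406.3224, 2014.

\end{thebibliography}

\end{document}
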